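# On the complexity of sufficient linear complementarity problems with low-degree sum-of-squares certificates

Claude

*Autonomous unpublished manuscript*

**Abstract** The complexity bounds of interior point methods for the linear complementarity problem (LCP) with a sufficient matrix depend on the handicap of the matrix, which may be exponential in its bit size even after optimal rescaling. De Klerk and E.-Nagy proposed a hierarchy of semidefinite programs that bound the handicap from above. We show that, for each fixed $t$, the LCP is solvable in polynomial time in the Turing model for all matrices for which the $t$th program is feasible. The running time depends neither on the handicap nor on the size of a feasible solution of that program. More generally, we assign to every sufficient $n\times n$ matrix a level $t$, defined by sum-of-squares certificates, and solve the LCP with input size $L$ in time $n^{O(t)}L^{O(1)}$. We prove that the level never exceeds $n$. We also show that the hierarchy of de Klerk and E.-Nagy converges finitely for almost all $\mathcal P$-matrices but not for all of them, and that for some sufficient matrices none of its programs is feasible.

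**Keywords** Linear complementarity problem · Sufficient matrix · Handicap · Sums of squares · Ellipsoid method

**Mathematics Subject Classification** 90C33 · 90C22 · 90C60

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for vectors $x,s$ with

$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\quad x_is_i=0\quad(i=1,\dots,n).\tag{1}$$

The analysis of interior point methods for (1) rests on the following notion of Kojima et al. [7]. Throughout, we write $a_i(x)=x_i(Mx)_i$ and $z^+=\max\{z,0\}$.

**Definition 1** For $\kappa\ge0$, the matrix $M$ belongs to $\mathcal P_*(\kappa)$ if

$$\varphi_\kappa(x):=x^TMx+4\kappa\sum_{i=1}^n a_i(x)^+\ \ge\ 0\qquad\text{for all }x\in\mathbb R^n .$$

The least such $\kappa$ is the *handicap* $\hat\kappa(M)$.

The matrices of finite handicap are exactly the *sufficient* matrices [17]. It is open whether their LCPs can be solved in polynomial time. The classical iteration bounds are linear in $\hat\kappa(M)$, and de Klerk and E.-Nagy [4] showed that $\hat\kappa(M)$ can be exponential in the bit size of $M$. They also introduced semidefinite programming (SDP) bounds $\kappa^{(1)}(M)\ge\kappa^{(2)}(M)\ge\dots\ge\hat\kappa(M)$, meant to supply the parameter that interior point methods need.

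E.-Nagy and Végh [5] recently replaced the handicap in the running time by the *optimized handicap*

$$\hat\kappa^\star(M)=\inf\{\hat\kappa(DM): D\text{ positive diagonal}\},$$

and Ma, Végh and Vladu [11] reduced the dependence to a square root. The result of [5] gives a polynomial algorithm whenever $\kappa^{(1)}(M)$ is finite, because then $\hat\kappa^\star(M)=0$. That argument stops at the first bound: we will see that $\kappa^{(2)}(M)$ can be finite while $\hat\kappa^\star(M)$ is exponential in the bit size.

In this paper we show that finiteness of any fixed one of these bounds already makes the LCP tractable, however large the bound is. We define the *level* $\operatorname{lev}(M)$ of a matrix, with $\operatorname{lev}(M)\le t$ whenever $\kappa^{(t)}(M)<\infty$, and prove the following.

- For a sufficient matrix of level $t$, problem (1) with integer data of bit size $L$ can be solved exactly in time $n^{O(t)}L^{O(1)}$ (Theorem 4). The algorithm receives only $M$ and $q$.
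- Every sufficient matrix has level at most $n$, whatever its entries (Theorem 3). The polynomially solvable classes of level at most $1,2,\dots$ therefore exhaust the sufficient matrices.
- The bounds $\kappa^{(t)}(M)$ reach $\hat\kappa(M)$ at a finite $t$ for almost all $\mathcal P$-matrices (Theorem 7). This fails for a $6\times6$ $\mathcal P$-matrix, and for a sufficient $4\times4$ matrix all the bounds are infinite (Theorem 5). Finite convergence was left as an open problem in [4, Sect. 6].

The level can be linear in $n$, so these results do not settle the complexity of the LCP for all sufficient matrices.

The algorithm follows the known principle that a low-degree sum-of-squares proof of uniqueness makes Lasserre's moment relaxation [9] recover the solution; see [1]. In general this principle gives no polynomial bound in the Turing model, since sum-of-squares proofs may need exponentially many bits [14,16]. We avoid the difficulty by showing that our relaxation is a single rational point, which the method of Grötschel, Lovász and Schrijver [6] finds exactly. Polynomial structure is also the basis of the algorithm of Daskalakis, Farina and Zhang [3] for fixed points of $\ell_p$-nonexpansive maps with $p$ even; see [18] for other fixed $p$. Our hypothesis involves no such norm, and we compare the two settings in Sect. 7.

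### 1.1 Outline of the paper

Section 2 collects known results. Section 3 defines the level and relates it to the bounds $\kappa^{(t)}$, and Sect. 4 bounds it in terms of the dimension. The algorithm is given in Sect. 5. Section 6 treats the convergence of the hierarchy, and Sect. 7 gives matrices of level at most two with exponential optimized handicap.

### 1.2 Notation

We put $\mathcal I=\{1,\dots,n\}$. The unit vectors are $e_i$, the all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. Submatrices are written $M_{\mathcal{JK}}$, and $x^{\mathcal S}=\prod_{i\in\mathcal S}x_i$. The cyclic shift $\Pi$ is given by $(\Pi x)_i=x_{i+1}$, with indices modulo $n$.

The space of forms of degree $d$ in $x$ is $H_d$, and $\Sigma_{2d}\subset H_{2d}$ is the cone of sums of squares. The form $\|x\|^{2d}$ is a positive combination of the squares of all monomials of degree $d$, so it is an interior point of $\Sigma_{2d}$.

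We use the following consequence of the Cauchy–Schwarz inequality. If a linear functional $E$ is nonnegative on the squares of the polynomials in a space $W$, then for $f,g\in W$,

$$E(f^2)=0\ \Longrightarrow\ E(fg)=0.\tag{2}$$

## 2 Matrix classes, SDP bounds and known complexity results

### 2.1 Matrix classes

A matrix is a $\mathcal P$-matrix (a $\mathcal P_0$-matrix) if its principal minors are positive (nonnegative). It is *column sufficient* if $a(x)\le0$ implies $a(x)=0$, and *sufficient* if it and its transpose are column sufficient. We use these standard facts [2,7].

- $M\in\mathcal P$ if and only if $\max_i a_i(x)>0$ for all $x\ne0$. In that case (1) has exactly one solution for each $q$.
- $M\in\mathcal P_0$ if and only if $M+\varepsilon I\in\mathcal P$ for all $\varepsilon>0$.
- $\mathcal P$-matrices are sufficient, and sufficient matrices belong to $\mathcal P_0$.
- Principal pivoting on a fixed index set is a smooth involution of $\mathcal P$.

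### 2.2 The SDP bounds on the handicap

Let $p_\kappa(x,\alpha)=x^TMx+4\kappa e^T\alpha$ and

$$\mathcal K=\{(x,\alpha):\ \|x\|=1,\ \alpha\ge a(x),\ \alpha\ge0,\ \|\alpha\|\le\|M\|\}.$$

Then $M\in\mathcal P_*(\kappa)$ exactly when $p_\kappa\ge0$ on $\mathcal K$. The bound $\kappa^{(t)}(M)$ of [4] is the infimum of all $\kappa\ge0$ for which

$$p_\kappa=\sigma_0+\sum_{j=1}^n(\alpha_j-a_j)\sigma_j+\sum_{j=1}^n\alpha_j\sigma_{n+j}+(\|M\|^2-\|\alpha\|^2)\sigma_{2n+1}+(1-\|x\|^2)\,r.\tag{3}$$

Here $r$ is a polynomial and the $\sigma_j$ are sums of squares in $(x,\alpha)$. The degree of $\sigma_0$ is at most $2t$, and the other multipliers have degree at most $2t-2$. If there is no such identity, then $\kappa^{(t)}(M)=\infty$.

**Theorem 1** ([4]) *One has $\kappa^{(t)}(M)\ge\kappa^{(t+1)}(M)\ge\hat\kappa(M)$, with convergence to $\hat\kappa(M)$ if $M\in\mathcal P$. If $M$ is positive semidefinite (PSD), then $\kappa^{(1)}(M)=0$. The bound $\kappa^{(1)}(M)$ is finite if and only if $DM$ is PSD for some positive diagonal $D$.*

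PSD matrices need not be symmetric here.

### 2.3 Complexity results

Table 1 places our main result among the known ones.

**Table 1** The LCP with integer data in the Turing model

| Matrix class | Complexity | Reference |
|---|---|---|
| PSD | polynomial | [8] |
| $\kappa^{(1)}(M)<\infty$ | polynomial | [5] |
| sufficient | $\sqrt{1+\hat\kappa^\star(M)}\,L^{O(1)}$ | [5,11] |
| $\kappa^{(t)}(M)<\infty$, $t$ fixed | polynomial | Corollary 1 |
| sufficient, level $t$ | $n^{O(t)}L^{O(1)}$ | Theorem 4 |
| $\mathcal P_0$ | NP-complete | [7] |

A *strong separation oracle* for a convex set takes a rational point. It either confirms membership or returns a valid rational linear inequality that the point violates.

**Theorem 2** ([6, Theorem 6.4.1]) *Let $P\subset\mathbb R^d$ be a polyhedron that can be described by rational inequalities of bit size at most $\phi$ each. Given $d$, $\phi$ and a strong separation oracle for $P$, one can find a point of $P$, or decide that $P$ is empty, in oracle time polynomial in $d$ and $\phi$.*

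The polyhedron is not required to be full-dimensional.

## 3 The level of a matrix

Consider the convex cone

$$T_t(M)=\Big\{\sum_{\mathcal S\subseteq\mathcal I,\ |\mathcal S|\le t}\sigma_{\mathcal S}\prod_{i\in\mathcal S}(-a_i)\ :\ \sigma_{\mathcal S}\in\Sigma_{2t-2|\mathcal S|}\Big\}\subseteq H_{2t}.$$

It contains $\Sigma_{2t}$, and its members are nonnegative wherever $a(x)\le0$.

**Definition 2** The matrix $M$ has a *certificate of level $t$* if $-\|x\|^{2t}\in T_t(M)$. The *level* $\operatorname{lev}(M)$ is the least $t\ge1$ such that $M+\varepsilon I$ has a certificate of level $t$ for every $\varepsilon>0$.

A certificate proves that $a(x)\le0$ forces $x=0$, that is, that $M\in\mathcal P$. Multiplication by $\|x\|^2$ turns a certificate of level $t$ into one of level $t+1$. Since $-a_i=-(a_i+\varepsilon x_i^2)+\varepsilon x_i^2$, we also have

$$T_t(M)\subseteq T_t(M+\varepsilon I)\qquad(\varepsilon>0).\tag{4}$$

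Thus a matrix with a certificate of level $t$ has $\operatorname{lev}(M)\le t$.

The next lemma extends the last assertion of Theorem 1 to all $t$.

**Lemma 1** *One has $\kappa^{(t)}(M)<\infty$ if and only if there are $\mu_1,\dots,\mu_n\in\Sigma_{2t-2}$ such that*

$$\sigma:=\sum_{j=1}^n\big(\|x\|^{2t-2}+\mu_j\big)a_j\ \in\ \Sigma_{2t}.\tag{5}$$

*In this case $M$ is sufficient and $\operatorname{lev}(M)\le t$.*

*Proof* Setting $\alpha=0$ in (3) gives, on the unit sphere,

$$\sum_j(1+\sigma_j(x,0))\,a_j(x)=\sigma_0(x,0)+\|M\|^2\sigma_{2n+1}(x,0).$$

Average this identity over $x$ and $-x$. A polynomial $f$ of degree at most $d$ agrees on the sphere with $f_1+f_2$ for some $f_1\in H_d$ and $f_2\in H_{d-1}$ (with $f_2=0$ if $d=0$). Hence $\frac12(f(x)^2+f(-x)^2)$ agrees there with $f_1^2+\|x\|^2f_2^2\in\Sigma_{2d}$. Applying this to every square, we obtain (5) as an identity of forms on the sphere, and therefore everywhere.

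Conversely, assume (5). Choose $\kappa$ so large that $\sigma_{n+j}:=4\kappa\|x\|^{2t-2}-\mu_j$ is a sum of squares for all $j$. Put $\sigma_0=\sigma$, $\sigma_j=\mu_j$ and $\sigma_{2n+1}=0$. The terms of (3) other than the last add up to $\|x\|^{2t-2}p_\kappa$. So (3) holds with $r=p_\kappa\sum_{k=0}^{t-2}\|x\|^{2k}$.

Sufficiency follows from Theorem 1. Finally, (5) gives

$$-\varepsilon\|x\|^{2t}=\sigma+\varepsilon\sum_j\mu_jx_j^2+\sum_j\big(\|x\|^{2t-2}+\mu_j\big)(-a_j-\varepsilon x_j^2)\ \in\ T_t(M+\varepsilon I).\qquad\square$$

## 4 How large can the level be in terms of $n$?

The general degree bounds for the Positivstellensatz that do not depend on the coefficients are towers of exponentials [10]. For $\mathcal P$-matrices a linear bound holds.

**Theorem 3** *A matrix $M\in\mathbb R^{n\times n}$ is a $\mathcal P$-matrix if and only if it has a certificate of level $n$. Consequently $\operatorname{lev}(M)\le n$ for every $\mathcal P_0$-matrix, and in particular for every sufficient matrix.*

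*Proof* Let $M\in\mathcal P$. A convex cone in $H_{2n}$ other than the whole space lies in a closed halfspace through the origin. It therefore suffices to show that a linear functional $E$ on $H_{2n}$ that is nonnegative on $T_n(M)$ must be zero. By (2), this follows once $E(m^2)=0$ for every monomial $m$ of degree $n$.

Let $\mathcal J$ be the set of indices of the variables in $m$. We use downward induction on $|\mathcal J|$. Define

$$\Delta(x)=\det\Big(\operatorname{diag}(x_{\mathcal J})M_{\mathcal{JJ}}-\operatorname{diag}\big((Mx)_{\mathcal J}\big)\Big).$$

If $x$ is supported in $\mathcal J$, then $x_{\mathcal J}$ is in the kernel of this matrix. So $\Delta$ vanishes on that coordinate subspace, and every monomial of $\Delta$ contains a variable $x_j$ with $j\notin\mathcal J$. In particular, $\Delta=0$ if $\mathcal J=\mathcal I$.

Expand $\Delta$ in principal minors and multiply by the monomial $m^2/x^{\mathcal J}$. With the empty determinant equal to one, this gives

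$$\frac{m^2}{x^{\mathcal J}}\,\Delta=\sum_{\mathcal S\subseteq\mathcal J}\det\big(M_{\mathcal J\setminus\mathcal S,\,\mathcal J\setminus\mathcal S}\big)\Big(\frac{m}{x^{\mathcal S}}\Big)^2\prod_{i\in\mathcal S}(-a_i).\tag{6}$$

We claim that $E$ vanishes on the left side. This is clear if $\mathcal J=\mathcal I$. Otherwise, each monomial on the left has degree $2n$ and is divisible by $x^{\mathcal J}x_j$ for some $j\notin\mathcal J$. Since $|\mathcal J|+1\le n$, it factors as $m'm''$, where both factors have degree $n$ and $x^{\mathcal J}x_j$ divides $m'$. By induction $E(m'^2)=0$, and so $E(m'm'')=0$ by (2).

Every term on the right of (6) lies in $T_n(M)$, so $E$ vanishes on each of them. The term with $\mathcal S=\emptyset$ is $\det(M_{\mathcal{JJ}})m^2$, and its coefficient is positive. Hence $E(m^2)=0$. $\square$

This bound is optimal up to a factor of two. Moreover, no bound in terms of $n$ alone holds for the hierarchy (3), which lacks the products in $T_t(M)$. Both facts can be seen on cyclic matrices of the kind used in [12] and [4, Sect. 6.1]. For odd $n$ and $\varepsilon>0$, the matrix $\Pi+\varepsilon I$ is a $\mathcal P$-matrix: its determinant is $1+\varepsilon^n$, and its other principal minors are powers of $\varepsilon$.

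**Proposition 1** *Let $n\ge3$ be odd and let $t\ge1$. For all sufficiently small $\varepsilon>0$, one has $\operatorname{lev}(\Pi+\varepsilon I)\ge(n+1)/2$ and $\kappa^{(t)}(\Pi+\varepsilon I)=\infty$.*

*Proof* Call $\mathcal S\subseteq\mathcal I$ *small* if $|\mathcal S|\le(n-1)/2$, and put $b_{\mathcal S}=\sum_{i\in\mathcal S}(e_i+e_{i+1})$. Two of these vectors agree modulo 2 only if the sets are equal or complementary. Distinct small sets therefore give distinct residues. Define $E$ on $H_{2t}$ by

$$E(x^\beta)=\begin{cases}(-1)^{|\mathcal S|}R^{\|\beta\|^2}&\text{if }\beta\equiv b_{\mathcal S}\pmod 2\text{ for a small }\mathcal S,\\0&\text{otherwise.}\end{cases}$$

For a small set with $|\mathcal S|\le t$, consider the quadratic form

$$f\mapsto E\Big(f^2\prod_{i\in\mathcal S}(-a_i)\Big),\qquad f\in H_{t-|\mathcal S|}.$$

When $M=\Pi$, its matrix in the monomial basis has diagonal entries $R^{\|2\gamma+b_{\mathcal S}\|^2}$. After scaling to unit diagonal, the entry $(\gamma,\gamma')$ has absolute value at most $R^{-\|\gamma-\gamma'\|^2}$. For large $R$, all these forms are therefore positive definite. They remain so for $M=\Pi+\varepsilon I$ with $\varepsilon$ small.

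Now $E$ is nonnegative on $\Sigma_{2t}$ and negative on every sum of the shape (5), so $\kappa^{(t)}(M)=\infty$. For the choice $t=(n-1)/2$, the functional is nonnegative on all of $T_t(M)$, while $E(\|x\|^{2t})>0$. So for all small $\varepsilon$ there is no certificate of that level. $\square$

## 5 A polynomial-time algorithm for matrices of fixed level

### 5.1 A relaxation that consists of one point

Regard $s=Mx+q$ as a vector of polynomials in $x$. Let $\mathcal R_t(M,q)$ be the set of linear functionals $E$ on the polynomials of degree at most $2t$ that satisfy

$$\begin{aligned}
&E(1)=1,\\
&E(x_is_if)=0&&(i\in\mathcal I,\ \deg f\le2t-2),\\
&E(x^{\mathcal A}s^{\mathcal B}f^2)\ge0&&(\mathcal A,\mathcal B\subseteq\mathcal I\text{ disjoint},\ |\mathcal A|+|\mathcal B|+\deg f\le t).
\end{aligned}\tag{7}$$

We identify $E$ with the vector of its values on monomials. Then (7) is a system of linear equations and linear matrix inequalities.

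Put $N=\binom{n+t}{t}\le(n+1)^t$. The system has at most $N^2$ variables, $nN^2+1$ equations and $N^2$ matrix inequalities, each of size at most $N$.

**Lemma 2** *Suppose that $M$ has a certificate of level $t$, and let $x^*$ be the solution of $\mathrm{LCP}(M,q)$. Then the only element of $\mathcal R_t(M,q)$ is evaluation at $x^*$.*

*Proof* Evaluation at $x^*$ clearly satisfies (7). Let $E\in\mathcal R_t(M,q)$, and put $s^*=Mx^*+q$ and $u=x-x^*$. Since $Mu=s-s^*$ and $x_i^*s_i^*=0$,

$$-a_i(u)=s_i^*x_i+x_i^*s_i-x_is_i.\tag{8}$$

Let $|\mathcal S|\le t$ and $f\in H_{t-|\mathcal S|}$, and expand $f(u)^2\prod_{i\in\mathcal S}(-a_i(u))$ by (8). The terms with a factor $x_is_i$ have degree at most $2t$, so $E$ vanishes on them. Every other term is a nonnegative multiple of $x^{\mathcal A}s^{\mathcal B}f(u)^2$, where $\mathcal A$ and $\mathcal B$ partition $\mathcal S$. It follows that $E(h(u))\ge0$ for all $h\in T_t(M)$.

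The certificate now gives $E(\|u\|^{2t})\le0$. Hence $E(m^2)=0$ for all monomials $m$ of degree $t$ in $u$.

Suppose that this holds in degree $k+1\le t$, and let $m$ have degree $k\ge1$. Then $m^2$ is a product of monomials of degrees $k+1$ and $k-1$, and (2) gives $E(m^2)=0$. So it holds in all degrees $1,\dots,t$.

By (2) again, $E$ vanishes on every nonconstant monomial in $u$ of degree at most $2t$. Together with $E(1)=1$, this says that $E$ is evaluation at $u=0$. $\square$

An approximate solution of (7) would not be enough for us, because an error analysis of this proof would involve the coefficients of the certificate. Lemma 2 allows us to solve (7) exactly instead.

**Lemma 3** *There is an algorithm which, given $t$ and rational $M,q$ of bit size $L$, stops in time $(NL)^{O(1)}$. If $M$ has a certificate of level $t$, it returns the solution of $\mathrm{LCP}(M,q)$.*

*Proof* Assume that the certificate exists. The nonzero entries of $x^*$ solve a nonsingular system $M_{\mathcal{JJ}}x_{\mathcal J}=-q_{\mathcal J}$, so they have bit size $L^{O(1)}$. By Lemma 2, $\mathcal R_t(M,q)$ is a single point whose coordinates are monomials of degree at most $2t$ in $x^*$. It is thus a polyhedron to which Theorem 2 applies, with a bound $\phi=(NL)^{O(1)}$ known in advance.

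The system (7) provides a strong separation oracle for this polyhedron. Given a rational $E$, first test the equations. A violated equation gives a separating inequality. Next, for each pair $(\mathcal A,\mathcal B)$, apply symmetric Gaussian elimination to the rational matrix of the quadratic form $f\mapsto E(x^{\mathcal A}s^{\mathcal B}f^2)$. In polynomial time, this either confirms that the form is PSD or finds a rational $f$ on which it is negative. For that $f$, the last line of (7) is a valid linear inequality that $E$ violates.

Theorem 2 therefore finds the point in time $(NL)^{O(1)}$, and $x_i^*=E(x_i)$. For an arbitrary matrix we run the same procedure and abort it if it exceeds this time bound. $\square$

### 5.2 From $\mathcal P$-matrices to sufficient matrices

We use the classical regularization $M+\varepsilon I$ (see [2, Sect. 5.6]) with an explicit $\varepsilon$. Let $M$ be sufficient, and let $M$ and $q$ be integer with entries of absolute value at most $U$. Put

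$$\varepsilon_0=\frac1{2\,n!\,(U+1)^n}.$$

For $\varepsilon>0$, let $x(\varepsilon)$ be the unique solution of $\mathrm{LCP}(M+\varepsilon I,q)$.

**Lemma 4** *Let $\mathcal J$ be the support of $x(\varepsilon_0)$. For $0<\varepsilon\le\varepsilon_0$,*

$$x_{\mathcal J}(\varepsilon)=-(M_{\mathcal{JJ}}+\varepsilon I)^{-1}q_{\mathcal J},\qquad x_{\mathcal I\setminus\mathcal J}(\varepsilon)=0.\tag{9}$$

*Moreover, $\mathrm{LCP}(M,q)$ is solvable if and only if (9) has a finite limit as $\varepsilon\downarrow0$. The limit is then a solution.*

*Proof* Consider the vector defined by (9), together with its slack vector, which vanishes on $\mathcal J$. By Cramer's rule and the Schur complement formula, each of their entries is either zero or, up to sign, a minor of $(M+\varepsilon I,\ q)$ divided by $\det(M_{\mathcal{JJ}}+\varepsilon I)>0$.

Such a minor is an integer polynomial in $\varepsilon$. The absolute values of its coefficients add up to at most $n!(U+1)^n$. If the polynomial is nonzero, its lowest-order term therefore determines its sign on all of $(0,\varepsilon_0]$. All entries are nonnegative at $\varepsilon_0$, so they are nonnegative on the whole interval. This proves (9).

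A finite limit of $x(\varepsilon)$ solves (1) by continuity. Conversely, let $x^*$ solve (1), and write $x=x(\varepsilon)$ and $u=x-x^*$. Complementarity of the two solutions gives $u_i(Mu+\varepsilon x)_i\le0$. Thus

$$a_i(u)\le\varepsilon x_i(x_i^*-x_i)\le\varepsilon(x_i^*)^2/4 .$$

With $\kappa=\hat\kappa(M)$ we obtain

$$0\le\varphi_\kappa(u)\le\varepsilon\big(x^Tx^*-\|x\|^2+\kappa\|x^*\|^2\big).$$

So $x(\varepsilon)$ is bounded. Since (9) is rational in $\varepsilon$, it has a finite limit. $\square$

### 5.3 The algorithm

**Algorithm 1**

INPUT: A sufficient matrix $M\in\mathbb Z^{n\times n}$ and a vector $q\in\mathbb Z^n$.

1. For $k=1,2,\dots$, run the procedure of Lemma 3 on $(M+\varepsilon_0I,q)$ with level $k$. Stop as soon as it returns a vector that solves $\mathrm{LCP}(M+\varepsilon_0I,q)$.
2. Let $\mathcal J$ be the support of this vector, and compute the rational functions (9).

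OUTPUT: The limit of (9) as $\varepsilon\downarrow0$ if it is finite, and "no solution" otherwise.

**Theorem 4** *Let $M\in\mathbb Z^{n\times n}$ be sufficient, let $t=\operatorname{lev}(M)$, and let $L$ be the bit size of $M$ and $q\in\mathbb Z^n$. Algorithm 1 finds an exact solution of $\mathrm{LCP}(M,q)$, or correctly reports that there is none. Its running time in the Turing model is*

$$\left(\binom{n+t}{t}L\right)^{O(1)},$$

*where the exponent is an absolute constant.*

*Proof* The matrix $M+\varepsilon_0I$ has bit size $L^{O(1)}$ and a certificate of level $t$. By Lemma 3, Step 1 stops with $k\le t$, within the stated time. By uniqueness, the vector it finds is $x(\varepsilon_0)$.

The numerators and denominators in (9) are determinants of degree at most $n$ in $\varepsilon$, and can be computed by interpolation in polynomial time. Their lowest-order terms give the limit. The output is correct by Lemma 4. $\square$

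Combining this with Lemma 1 gives the result announced in the introduction.

**Corollary 1** *For every fixed $t$, the LCP with integer data is solvable in polynomial time on the class of matrices with $\kappa^{(t)}(M)<\infty$.*

## 6 Convergence of the SDP hierarchy

If $M\in\mathcal P$ is not PSD, then $4\hat\kappa(M)$ is the maximum of the continuous function $-x^TMx/\sum_ia_i(x)^+$ on the unit sphere. So $\varphi_{\hat\kappa(M)}$ has a zero $x$ on the sphere. At any such zero, $a(x)$ has entries of both signs, and hence

$$\|a(x)^+\|<\|a(x)\|\le\|M\|.\tag{10}$$

### 6.1 Two counterexamples

Let $Z=I+3\Pi\in\mathbb R^{3\times3}$, which is a $\mathcal P$-matrix. No positive diagonal $D$ makes $DZ$ PSD, since its $2\times2$ principal submatrices would require $9d_i\le4d_{i+1}$ for all three $i$. We exploit this by the usual device of comparing lowest-order terms at a zero. Let $\mathcal V=\{(x,\alpha):\|x\|=1\}$.

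**Lemma 5** *Let $M=G\oplus Z$ and $\kappa\ge0$, and suppose that $\varphi_\kappa(v,0)=0$ for a unit vector $v$. Then (3) cannot hold on $\mathcal V$ with continuous nonnegative functions $\sigma_j$.*

*Proof* Suppose that it does. For a unit vector $u\in\mathbb R^3$ and $0<\theta<1$, evaluate (3) at

$$x=\big(\sqrt{1-\theta^2}\,v,\ \theta u\big),\qquad\alpha=(1-\theta^2)\,a(v,0)^+ .$$

The left side equals $\theta^2u^TZu$. On the right, all terms are nonnegative except possibly the terms $-a_j\sigma_j$ of the block $Z$. Denote these three multipliers by $\tilde\sigma_1,\tilde\sigma_2,\tilde\sigma_3$. Dividing by $\theta^2$ gives

$$\sum_{j=1}^3\big(1+\tilde\sigma_j(x,\alpha)\big)\,u_j(Zu)_j\ge0 .$$

As $\theta\to0$, the coefficients tend to numbers $d_j\ge1$ that do not depend on $u$. So $DZ$ is PSD, a contradiction. $\square$

**Theorem 5**

1. *The matrix $(0)\oplus Z\in\mathbb Z^{4\times4}$ is sufficient, but $\kappa^{(t)}=\infty$ for all $t$.*
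2. *The matrix $Z\oplus Z\in\mathbb Z^{6\times6}$ is a $\mathcal P$-matrix, but $\kappa^{(t)}>\hat\kappa$ for all $t$.*

*Proof* The function $\varphi_\kappa$ is additive over direct sums, so both matrices have handicap $\hat\kappa=\hat\kappa(Z)$. For the first matrix, Lemma 5 applies to every $\kappa$.

For the second, choose a unit vector $v$ with $\varphi_{\hat\kappa}(v,0)=0$. Suppose that $\kappa^{(t)}=\hat\kappa$, and take identities (3) for a sequence of values $\kappa\to\hat\kappa$. By (10), some point of $\mathcal V$ satisfies all the inequalities defining $\mathcal K$ strictly. On a small compact neighbourhood of it in $\mathcal V$, the multipliers $\sigma_j$ are therefore uniformly bounded.

Since $\mathcal V$ is a connected analytic manifold, a polynomial that vanishes on this neighbourhood vanishes on $\mathcal V$. The restrictions of the $\sigma_j$ to $\mathcal V$ thus form bounded sequences in a finite-dimensional space. Along a subsequence they converge to nonnegative polynomial functions that satisfy (3) on $\mathcal V$ with $\kappa=\hat\kappa$. This contradicts Lemma 5. $\square$

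### 6.2 Generic finite convergence

The quadratic module in (3) is Archimedean [4, Sect. 6]. We need the following specialization of the theorems of Putinar [15] and Nie [13, Theorem 1.1].

**Theorem 6** ([15,13]) *Let $f$ be a polynomial in $(x,\alpha)$.*

1. *If $f>0$ on $\mathcal K$, then $f$ has a representation as on the right of (3), for some $t$.*
2. *Suppose that $\min_{\mathcal K}f=0$. Suppose also that at every minimizer the active constraint gradients are linearly independent, and that strict complementarity and the second order sufficient condition hold. Then there is one $t$ for which $f+\delta$ has such a representation for every $\delta>0$.*

**Theorem 7** *For all $n\times n$ $\mathcal P$-matrices $M$ outside a set of Lebesgue measure zero, $\kappa^{(t)}(M)=\hat\kappa(M)$ for some finite $t$.*

*Proof* We first describe the exceptional set. Let $\tilde M$ be a principal pivotal transform of $M$, and let $\emptyset\ne\mathcal J\subseteq\mathcal I$ and $\rho>1$. Let $\Lambda$ be a diagonal matrix indexed by $\mathcal J$ with entries in $\{1,\rho\}$, and put

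$$Q=\Lambda\tilde M_{\mathcal{JJ}}+\tilde M_{\mathcal{JJ}}^T\Lambda .$$

Call $M$ *generic* if, for all these choices and every nonzero $z\in\ker Q$:

(a) $\ker Q$ is one-dimensional;

(b) for all $j\notin\mathcal J$ and $c\in\{1,\rho\}$, one has $\tilde M_{j\mathcal J}z\ne0$ and $z^T\Lambda\tilde M_{\mathcal Jj}+c\,\tilde M_{j\mathcal J}z\neq0$.

Almost every $M$ is generic. To see this, fix the pivot set, the set $\mathcal J$ and the positions of $\rho$ in $\Lambda$. Pivoting preserves null sets, so we may work with $\tilde M$.

For fixed $\rho$, the linear map $\tilde M\mapsto Q$ is onto the symmetric matrices, in which those of corank at least two have codimension three. Letting $\rho$ vary, we see that (a) fails only on a semialgebraic set of codimension at least two.

For almost every $\tilde M_{\mathcal{JJ}}$, the polynomial $\rho\mapsto\det Q$ is nonzero at $\rho=1$. By (a), there are then only finitely many pairs $(\rho,z)$, up to scaling of $z$. For each pair, (b) excludes finitely many hyperplanes in the remaining entries of $\tilde M$. The claim follows from Fubini's theorem.

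Now let $M$ be generic. By Theorem 1 we may assume that $\kappa=\hat\kappa(M)>0$. We check the hypotheses of Theorem 6(2) for $f=p_\kappa$.

The minimum of $p_\kappa$ on $\mathcal K$ is zero, and every minimizer $(x,\alpha)$ has $\alpha=a(x)^+$ and $\varphi_\kappa(x)=0$. By (10), the constraint on $\|\alpha\|$ is inactive. Put

$$\mathcal J=\{j:a_j(x)\ne0\},\qquad\mathcal S=\{j\notin\mathcal J:x_j\ne0\}.$$

Pivot on $\mathcal S$, that is, use the coordinates $y_{\mathcal S}=(Mx)_{\mathcal S}$ and $y_j=x_j$ for $j\notin\mathcal S$. Then $a_j=y_j(\tilde My)_j$, and at our minimizer the support of $y$ is $\mathcal J$.

Let $\rho=1+4\kappa$, and let $\Lambda_{jj}$ be $\rho$ where $a_j>0$ and $1$ where $a_j<0$. On vectors supported in $\mathcal J$ and close to $y$, the function $\varphi_\kappa$ is the quadratic form of $Q/2$. It has a minimum at $y$, so $Q$ is PSD and $Qy_{\mathcal J}=0$. Thus (a) and (b) apply with $z=y_{\mathcal J}$.

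*Linear independence.* For $j\in\mathcal J$, exactly one active constraint involves $\alpha_j$, so it cannot occur in a linear dependence. For $j\notin\mathcal J$, both $\alpha_j\ge0$ and $\alpha_j\ge a_j$ are active, and $\nabla_ya_j=(\tilde My)_je_j\ne0$ by (b). The gradients of these constraints are independent and orthogonal to $(y,0)$. The gradient of $\|x\|^2$ is not orthogonal to $(y,0)$. So all active gradients are independent.

*Strict complementarity.* Let $\mu_j,\nu_j\ge0$ be the Lagrange multipliers of $\alpha_j\ge a_j$ and $\alpha_j\ge0$, and let $\xi$ be that of the sphere. Then

$$\mu_j+\nu_j=4\kappa,\qquad\sum_j(1+\mu_j)\nabla_ya_j=\xi\,\nabla_y\|x\|^2 .$$

For $j\in\mathcal J$, the active multiplier is $4\kappa>0$, and $1+\mu_j=\Lambda_{jj}$. Taking the inner product with $y$ gives $\xi=\varphi_\kappa(x)=0$. For $j\notin\mathcal J$, the $j$th coordinate now reads

$$y_{\mathcal J}^T\Lambda\tilde M_{\mathcal Jj}+(1+\mu_j)\tilde M_{j\mathcal J}y_{\mathcal J}=0 .$$

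By (b), $\mu_j\notin\{0,4\kappa\}$. So $\mu_j$ and $\nu_j$ are both positive.

*Second order condition.* Let $(u,\beta)\ne0$ be orthogonal to all active gradients. Then $u$ is supported in $\mathcal J$, and $\beta$ is a linear function of $u$, so $u\neq0$. The sphere constraint shows that $u$ is not a multiple of $y$. The Hessian of the Lagrangian takes the value $u_{\mathcal J}^TQu_{\mathcal J}$ on $(u,\beta)$, and this is positive by (a).

So $p_\kappa+\delta$ has a representation of fixed degree for all $\delta>0$. Since $M\in\mathcal P$, there is a $c>0$ with $e^T\alpha-c>0$ on $\mathcal K$, and this polynomial has a representation by Theorem 6(1). Hence

$$p_{\kappa+\delta/(4c)}=(p_\kappa+\delta)+\frac\delta c\,(e^T\alpha-c)$$

has a representation (3) with $t$ independent of $\delta$. It follows that $\kappa^{(t)}(M)=\kappa$. $\square$

## 7 Examples

The following examples show that Theorem 4 and Corollary 1 are not consequences of the bounds in [5,11], already for $t=2$.

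### 7.1 Network matrices

Let $A\in\mathbb R^{m\times m}$ and $F(v)=\sum_kv_k^{2t-1}(Av)_k$. Assume that

$$F(v)-\delta\|v\|^{2t}\ \text{ is a sum of squares for some }\delta>0.\tag{11}$$

This is a monotonicity condition for the $\ell_{2t}$-norm, close to the setting of [3]. For $t=2$ it holds, for instance, if $4A_{kk}>\sum_{l\ne k}(3|A_{kl}|+|A_{lk}|)$ for all $k$. The reason is that

$$v_l^4+3v_k^4\pm4v_lv_k^3\qquad\text{and}\qquad m\sum_kv_k^4-\|v\|^4\tag{12}$$

are sums of squares.

Let $B\in\mathbb R^{m\times n}$ have columns of the form $e_k-e_l$, with $0\le k,l\le m$ and $e_0=0$. The LCP with matrix $M=B^TA^{-1}B$ describes a linear network with admittance matrix $A$ and an ideal diode on each edge of $B$.

**Proposition 2** *Under (11), the matrix $M=B^TA^{-1}B$ is sufficient and $\operatorname{lev}(M)\le t$. If the columns of $B$ are independent, then $\kappa^{(t)}(M)<\infty$.*

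*Proof* By (11), $A$ is nonsingular. Put $v=A^{-1}Bx$ and $v_0=0$. If column $i$ of $B$ is $e_k-e_l$, then $(Mx)_i=v_k-v_l$. The binary form

$$\lambda_i=\frac{v_k^{2t-1}-v_l^{2t-1}}{v_k-v_l}$$

is nonnegative, and hence a sum of squares. Since $Bx=Av$, we have

$$\sum_i\lambda_ia_i=F(v).\tag{13}$$

If $a(x)\le0$, then (13) gives $v=0$ and $Mx=0$. So $M$ is column sufficient.

Next suppose that $x_i(M^Tx)_i\le0$ for all $i$. Put $w=A^{-T}Bx$ and $z_k=w_k^{1/(2t-1)}$. The vectors $B^Tz$ and $B^Tw=M^Tx$ have the same signs. Hence $0\ge x^TB^Tz=w^TAz=F(z)$, which gives $w=0$. So $M$ is sufficient.

Let $\varepsilon>0$. By (13), (11) and (4), we have $-\|v\|^{2t}\in T_t(M+\varepsilon I)$. With $c=\|A\|$, the identity $x^TMx=v^TAv$ gives

$$c\|v\|^2-\varepsilon\|x\|^2=(c\|v\|^2+v^TAv)+\sum_i(-a_i-\varepsilon x_i^2)\in T_1(M+\varepsilon I).$$

Multiplying by the sum of squares $\sum_{k=0}^{t-1}(c\|v\|^2)^k(\varepsilon\|x\|^2)^{t-1-k}$ shows that $c^t\|v\|^{2t}-\varepsilon^t\|x\|^{2t}\in T_t(M+\varepsilon I)$. Adding $-c^t\|v\|^{2t}$ gives a certificate.

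If the columns of $B$ are independent, the map $x\mapsto v$ is injective, and $F(v)$ is an interior point of $\Sigma_{2t}$. By (13), condition (5) then holds with $\mu_i=C\lambda_i$ for large $C$. $\square$

For an integer $R\ge2$, take

$$A=\begin{pmatrix}2&0&0\\-R^3&2R^4&0\\0&-R^7&2R^8\end{pmatrix},\qquad B=\begin{pmatrix}1&0&-1\\0&1&0\\0&0&1\end{pmatrix}.$$

For $t=2$ and $w=(v_1,Rv_2,R^2v_3)$, we have $F=2\sum_kw_k^4-w_1w_2^3-w_2w_3^3$. So (11) holds by (12), and $\kappa^{(2)}(M)<\infty$.

The vectors $x$ that correspond to $v=(4R,1,\frac1{2R})$ and $v=(1,4R,1)$ give, respectively,

$$a(x)=(32R^2,\,-2R^4,\,0),\qquad a(x)=(2-2R^8,\ 32R^6-4R^4,\ 0).$$

If $DM\in\mathcal P_*(\kappa)$, it follows that $16(1+4\kappa)d_1\ge R^2d_2$ and $32(1+4\kappa)d_2\ge R^2d_1$. Multiplying these inequalities, we get

$$1+4\hat\kappa^\star(M)\ge R^2/23 ,$$

although $M$ has bit size $O(\log R)$.

Larger examples arise by taking a direct sum of copies of this network and adding arbitrary further edges. The level stays at most two by Proposition 2. The lower bound on $\hat\kappa^\star$ is inherited from a principal submatrix.

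### 7.2 A cyclic matrix

Let $n=3$, $M=\Pi+\varepsilon I$ with $0<\varepsilon<1/2$, and $g_i=-a_i=-x_ix_{i+1}-\varepsilon x_i^2$. Then

$$\begin{aligned}
g_1g_2+x_2^2g_3+\varepsilon x_2^2g_1+\varepsilon x_1^2g_2&=-\varepsilon x_2^2x_3^2-\varepsilon^2x_1^2x_2^2,\\
2\varepsilon x_1^2g_1+(\varepsilon x_1^2+x_1x_2)^2-x_1^2x_2^2&=-\varepsilon^2x_1^4 .
\end{aligned}$$

By cyclic symmetry, the first identity puts all $-x_i^2x_j^2$ with $i\ne j$ in $T_2(M)$. The second then does the same for all $-x_i^4$. So $M$ has a certificate of level two for every such $\varepsilon$. In contrast, the first $t$ with $\kappa^{(t)}(M)<\infty$ tends to infinity as $\varepsilon\to0$, by Proposition 1.

The vectors $e_i-2\varepsilon e_{i+1}$ show that $DM\in\mathcal P_*(\kappa)$ requires $4\varepsilon^2(1+4\kappa)d_{i+1}\ge d_i$ for all $i$. Therefore

$$1+4\hat\kappa^\star(M)\ge\frac1{4\varepsilon^2}.$$

The algorithms of [3,18] do not apply to the usual fixed point map $x\mapsto(x-D(Mx+q))^+$ of this LCP either, where $D$ is positive diagonal. For $q=-e$, the map is affine near the solution, with linear part $I-DM$. Suppose that it is nonexpansive in a norm $(\sum_iw_i|x_i|^p)^{1/p}$ with $w>0$ and $1\le p<\infty$. By convexity, the derivative of this norm at $x=e_i-e_{i+1}$ in the direction $-DMx$ is nonpositive. This gives $\varepsilon w_{i+1}d_{i+1}\ge(1-\varepsilon)w_id_i$ for all $i$, which is impossible.

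These phenomena are not confined to small or sparse matrices. Certificates of level two are preserved by direct sums, because for $x=(x',x'')$ one has

$$-\|x\|^4=-2\|x'\|^4-2\|x''\|^4+(\|x'\|^2-\|x''\|^2)^2 .$$

They also survive small perturbations of the matrix, since $\|x\|^4$ is interior to $\Sigma_4$. The same holds for the lower bound on $\hat\kappa^\star$, up to a factor of two, since its test vectors have support of size two. In every dimension $n\ge3$, Algorithm 1 thus runs in polynomial time on open sets of matrices with arbitrarily large optimized handicap.
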